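\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\operatorname{E}}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}
\title{Lower estimates for Bermudan and American options under an unknown drift: nearly optimal rates in the numbers of paths and exercise dates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the bias of the lower estimate of an option price when the exercise rule is learned from $M$ continuously observed paths of a $d$-dimensional elliptic diffusion. The volatility is smooth and known. The drift is H\"older of order $\beta>2$ and unknown on a ball. The option has $L\le\infty$ exercise periods and pays $(f-K)^+$ with $f$ smooth and bounded. We assume that waiting in the money has a strictly positive running cost, but impose no margin condition and no regularity of the exercise boundary. We show that exercise regions, compared through shifts of the strike, are Lipschitz in the drift for a Besov norm of order $-1$, uniformly in $L$. As a result, a plug-in rule has bias $O(M^{-2(\beta+1)/(2\beta+d)}+M^{-1})$ up to logarithms, both integrated over strikes and at almost every strike. For constant volatility we obtain a sharper rate depending on $L$. For the integrated bias this rate is minimax up to logarithms, for all $L\ge2$ and all $d$, when the drifts surround a constant one, the payoff is monotone in some direction and the exercise problem is nontrivial. Basket puts near the Black--Scholes model are an example.
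\end{abstract}

\section{Introduction}
The holder of an American or Bermudan option has to decide when to exercise it, and the right decision depends on dynamics which are often known only through sample paths. Let the underlying factors follow
\[
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0\in\R^d .
\]
Fix a maturity $T$, an interest rate $r>0$ and $L\in\{2,3,\dots,\infty\}$. For finite $L$ the set $\cT_L$ of exercise dates consists of $t_l=l\Delta$, $l=0,\dots,L$, where $\Delta=T/L$. The American option corresponds to $\cT_\infty=[0,T]$ and $\Delta=0$. The price of the option with payoff $(f-K)^+$ is
\[
V_K(t,x)=\sup_\tau\E_{t,x}\big[e^{-r(\tau-t)}(f(X_\tau)-K)\big],\qquad t\in[0,T].
\]
Here $\tau$ runs over stopping times with values in $(\cT_L\cap[t,T])\cup\{\infty\}$, and $\tau=\infty$ means that the option lapses and pays nothing. Averaging the payoff of a rule $\tau$ over fresh paths gives a lower estimate of the price, whose bias is
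\[
R_K(\tau)=V_K(0,x_0)-\E\big[e^{-r\tau}(f(X_\tau)-K)\big].
\]
We ask how small this bias can be made when $\tau$ is constructed from $M$ paths, and how the answer depends on $L$.

For fixed $L$, \citet{Bel} explained why the lower estimates produced by regression methods such as that of \citet{LS} are so accurate. His boundary assumption, modelled on the margin condition of \citet{MT} and \citet{AT}, bounds by $B_l\delta^\alpha$ the probability that the continuation value and the payoff at date $t_l$ differ by a nonzero amount of at most $\delta$. Under it, an error $\delta$ in the continuation values leads to a bias of order $\delta^{1+\alpha}\sum_lB_l$. This leaves two difficulties. The assumption concerns the unknown solution of the stopping problem. It also degenerates as $L$ grows: the two quantities differ by $O(1/L)$ throughout the exercise region, so that $\sum_lB_l$ is typically at least of order $L^{1+\alpha}$.

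We remove both difficulties in the model with known $\sigma$ and with a drift which is H\"older of order $\beta>2$ and unknown on a ball. The function $f$ is smooth, and the boundary assumption is replaced by an explicit sign condition on the coefficients. Put $L_*=\min\{L,M^{2/(2\beta+d)}\}$ and
\begin{equation}\label{rate}
\psi(M,L)=\begin{cases}
M^{-1},& d\le2,\\
L_*^{1/2}\,M^{-1},& d=3,\\
L_*\,M^{-2(\beta+2)/(2\beta+d)},& d\ge4.
\end{cases}
\end{equation}
From continuously observed paths we construct a plug-in rule whose bias, integrated over an interval of strikes, is at most of order $\psi(M,\infty)$ up to logarithms, uniformly in $L$. For constant $\sigma$ the bound improves to $\psi(M,L)$. Under an additional assumption of monotonicity and nontriviality, and for drifts surrounding a constant one, no rule does better than $\psi(M,L)$. In particular, the minimax exponent for American options in dimension $d\ge2$ is then $2(\beta+1)/(2\beta+d)$. This is a gain of one derivative over the squared error of drift estimation, whose exponent is $2\beta/(2\beta+d)$.

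Stopping rules for diffusions with a nonparametric drift have been studied before. \citet{CDS} found minimax rates for scalar ergodic diffusions, both with and without a margin condition, in a problem where the optimal rule is a single threshold. \citet{CHT} bounded the regret in multidimensional reflection problems. Fast rates for control with continuous actions were obtained under growth conditions by \citet{WBG} and, uniformly in the time step, by \citet{BHX}. On the analytic side, \citet{Bl} and \citet{SS} proved stability of the free boundary of the elliptic obstacle problem under perturbations which are small in strong norms. \citet{AF} treated periodic perturbations which are small only in a weak sense, assuming that the limiting free boundary is regular. We are not aware of an earlier stability estimate in a negative norm without such regularity, or of earlier work giving the rates \eqref{rate}.

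Section~\ref{SA} states the assumptions and an inequality for optimal stopping times on which the upper bounds rest. Section~\ref{SB} contains the stability theorem. The estimator is described in Section~\ref{SE}, and the upper and lower rates are given in Section~\ref{SR}. Section~\ref{SX} treats basket puts. Proofs are in Section~\ref{SP}, and the standard results they use are listed in the Appendix.

\section{Main results}
\subsection{Carry assumption}\label{SA}
Let $a=\sigma\sigma^\top$ and $\cL=\frac12\operatorname{tr}(aD^2)+b\cdot\nabla$. Fix a compact interval $I_0$ and a nondegenerate interval of strikes $I=[K_-,K_+]$ in its interior. We assume the following.
\begin{description}
\item[(AX)] $\sigma\in C_b^\infty$ and $a\ge\Lambda^{-1}\mathrm{Id}$. The drift $b$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz.
\item[(AF)] $f\in C_b^3(\R^d)$.
\item[(AC)] There is $c_0>0$ such that for every $K\in I_0$
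\[
\eta_K:=(r-\cL)(f-K)\ge c_0\quad\text{on }\{f\ge K\}.
\]
\end{description}
The function $\eta_K$ is the cost per unit of time of postponing exercise. Condition (AC) is the usual nondegeneracy condition for obstacle problems \citep{Caf}. It can be checked without solving the stopping problem. Below, $c$ and $C$ denote positive constants which depend only on the objects fixed in the assumptions, and never on $L$ or $M$.

Define the time value, the exercise region and the optimal rule by
\begin{gather*}
u_K=V_K-(f-K),\qquad \cE_K=\{(t,x):t\in\cT_L,\ u_K(t,x)=0\},\\
\tau_K=\inf\{s:(s,X_s)\in\cE_K\},
\end{gather*}
with $\inf\emptyset=\infty$. The regions $\cE_K$ shrink as $K$ increases; the idea of treating all strikes together through this nested family appears in \citet{BF}. The quantity
\[
w_K(t,x)=1-\E_{t,x}e^{-r(\tau_K-t)}
\]
is a subgradient of the convex function $K\mapsto u_K(t,x)$. Finally put
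\[
\omega_L(h)=\min\{h,\sqrt L\,h^2\},\qquad \omega_\infty(h)=h .
\]

\begin{prop}\label{surv}
Assume (AX), (AF) and (AC). Let $K\in I_0$, $t\in\cT_L$, $f(x)\ge K$ and $(t,x)\notin\cE_K$. Then $w_K(t,x)\ge cL^{-1/2}$, and for all $h>0$
\[
\E_{t,x}\big[(\tau_K\wedge T-t)\wedge h^2\big]\le C\,\omega_L(h)\,w_K(t,x).
\]
\end{prop}

To read this inequality, take $L=\infty$ and a point at a small distance $\delta$ from a smooth exercise boundary. Then $w_K$ is typically of order $\delta$, and the left-hand side is of order $\delta h$. The proposition says that this relation persists as an upper bound, whatever the shape of the boundary.

\subsection{Non-asymptotic bounds for the bias}\label{SB}
Let $\varphi=\sum_{j\ge0}\varphi_j$ be the Littlewood--Paley decomposition of a bounded Lipschitz vector field. For $\ell\in\{2,3,\dots,\infty\}$ set
\[
[\varphi]_\ell=\sum_{j\ge0}\omega_\ell(2^{-j})\|\varphi_j\|_\infty .
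\]
Thus $[\,\cdot\,]_\infty$ is the norm of $B^{-1}_{\infty,1}$. For finite $\ell$ the order of the norm changes from $-1$ to $-2$ at wavelength $\ell^{-1/2}$. Let
\[
Q(K)=\E e^{-r\tau_K},\qquad \Gamma(K)=\sup_{k>0}\frac{Q(K-k)-Q(K+k)}{2k}.
\]
The function $Q$ is nonincreasing with values in $[0,1]$. By the Hardy--Littlewood inequality, $\{\Gamma>A\}$ has Lebesgue measure at most $3/A$, whatever $b$ and $L$ are. In particular $\Gamma$ is finite almost everywhere.

\begin{thm}\label{stab}
Assume (AF), and let two drifts $b$ and $\wt b$ satisfy (AX) and (AC) with the same $\sigma$. Denote their exercise regions by $\cE_K$ and $\wt\cE_K$. Put $\ell=L$ if $\sigma\equiv\mathrm{Id}$, and $\ell=\infty$ otherwise.
\begin{enumerate}
\item[(i)] For $K\in I_0$ and $k\ge C[\wt b-b]_\ell$,
\[
\wt\cE_{K+k}\subset\cE_K,\qquad\cE_{K+k}\subset\wt\cE_K .
\]
\item[(ii)] Let $X$ have drift $b$, and let $\wt\tau_K$ be its first entrance time into $\wt\cE_K$. Then
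\[
\int_IR_K(\wt\tau_K)\,dK\le C[\wt b-b]_\ell^2,
\]
and $R_K(\wt\tau_K)\le C(1+\Gamma(K))[\wt b-b]_\ell^2$ for every $K\in I$.
\end{enumerate}
\end{thm}

Any constant volatility is reduced to $\sigma\equiv\mathrm{Id}$ by a linear change of coordinates.

\paragraph{Discussion}
The square in (ii) is the effect found by \citet{Bel} for $\alpha=1$. The weak norm is a second source of stability. An error of size $\eps$ in the drift which oscillates at wavelength $h$ costs at most $C\eps^2h^2$. If $\sigma$ is constant and the option is Bermudan, it also costs at most $C\eps^2Lh^4$. Much of the error of a nonparametric estimator is of this oscillating kind.

\subsection{Estimation algorithm}\label{SE}
Fix $\beta>2$, $H>0$, an open ball $D\ni x_0$ and a known drift $b_0$ in the H\"older space $C^\beta(\R^d)$. The true drift belongs to
\[
\cB=\{b_0+g:\ \|g\|_{C^\beta}\le H,\ g=0\text{ outside }D\}.
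\]
We observe independent paths $X^{(1)},\dots,X^{(M)}$ on $[0,T]$, all starting from $x_0$. Put $h_M=M^{-1/(2\beta+d)}$, and let $J$ be the largest integer with $2^{-J}\ge h_M$.

Let $(\xi_{jn})$ be an orthonormal basis of compactly supported wavelets whose regularity and number of vanishing moments exceed $\beta$. We include the scaling functions in level $j=0$. Take $\chi\in C_c^\infty$ with $\chi=1$ on $D$, and keep only the wavelets whose support meets that of $\chi$. Define
\begin{align*}
\wh N&=\sum_{j\le J}\sum_n\xi_{jn}\,\frac1M\sum_{m=1}^M\int_{T/2}^T\xi_{jn}(X^{(m)}_t)\big(dX^{(m)}_t-b_0(X^{(m)}_t)\,dt\big),\\
\wh\rho&=\sum_{j\le J}\sum_n\xi_{jn}\,\frac1M\sum_{m=1}^M\int_{T/2}^T\xi_{jn}(X^{(m)}_t)\,dt,\\
\wh b&=b_0+\frac{\chi\wh N}{\max\{\wh\rho,1/\log M\}} .
\end{align*}
The drift $\wh b$ is bounded and Lipschitz, and does not depend on $L$, $K$ or $f$. We solve the stopping problem for $\wh b$, and let $\wh\tau_K$ be the first entrance time of a new path into the resulting exercise region.

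\subsection{Rates of convergence}\label{SR}
Write $\E_b^{\otimes M}$ for expectation over the observed paths. Let $m_1=0$, $m_2=m_4=3$, and $m_d=1$ for all other $d$.

\begin{thm}\label{upper}
Assume (AF), and let every $b\in\cB$ satisfy (AX) and (AC) with the same constants. Let $\ell$ be as in Theorem~\ref{stab}. Then for all $M\ge2$, $L\in\{2,3,\dots,\infty\}$ and $b\in\cB$,
\[
\E_b^{\otimes M}\int_IR_K(\wh\tau_K)\,dK\le C\,\psi(M,\ell)\log^{m_d}M .
\]
For every $K\in I$, the same bound multiplied by $1+\Gamma(K)$ holds for $\E_b^{\otimes M}R_K(\wh\tau_K)$.
\end{thm}

For the lower bound we need a monotone payoff and a nontrivial exercise decision.
\begin{description}
\item[(AL)] $\sigma\equiv\mathrm{Id}$, the drift $b_0$ is constant, and $\partial_ef>0$ on $\R^d$ for some unit vector $e$. Moreover $f(x_0)<K_-$. Finally, under $b_0$ it is optimal to exercise the American option with strike $K_+$ at time $0$ at all points of some open ball $D_1\subset D$.
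\end{description}

\begin{thm}\label{lower}
Add (AL) to the assumptions of Theorem~\ref{upper}. There are $c>0$ and $M_0$ such that for all $M\ge M_0$ and all $L\in\{2,3,\dots,\infty\}$,
\[
\inf_{(\check\tau_K)}\ \sup_{b\in\cB}\ \E_b^{\otimes M}\int_IR_K(\check\tau_K)\,dK\ge c\,\psi(M,L).
\]
The infimum is over all families of $\cT_L\cup\{\infty\}$-valued stopping times of a new path which depend measurably on $K$ and on the $M$ observed paths.
\end{thm}

\paragraph{Discussion}
A direct calculation shows that
\begin{equation}\label{psimax}
\psi(M,L)=\max_{h_M\le h\le1}\frac{\omega_L(h)^2}{Mh^d}.
\end{equation}
This formula describes the mechanism. A bump in the drift of width $h$ cannot be detected if its height is below $(Mh^d)^{-1/2}$. That height is allowed in $\cB$ when $h\ge h_M$, and its effect on the exercise decision is damped by the factor $\omega_L(h)$.

For $d\le2$ the rate is parametric up to logarithms, for every $L$. For $d\ge3$ additional exercise dates make the problem harder, by the factor $L^{1/2}$ if $d=3$ and by the factor $L$ if $d\ge4$. The growth stops when $\sqrt\Delta$ reaches the resolution $h_M$. From then on the Bermudan option is as hard to learn as the American one. Since Theorem~\ref{lower} allows all rules, it also applies to regression algorithms which use the paths only at the exercise dates.

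\section{Example: basket put}\label{SX}
Let $\sigma\equiv\mathrm{Id}$ and $S_i=\exp((\Sigma X)_i)$ with an invertible matrix $\Sigma$. A constant drift $b_0$ gives the Black--Scholes model
\[
\frac{dS_i}{S_i}=(r-\delta_i)\,dt+(\Sigma\,dW)_i,\qquad i=1,\dots,d.
\]
A drift $b_0+g\in\cB$ gives the unknown state dependent yields $\delta_i(x)=\delta_i-(\Sigma g(x))_i$. Suppose that $\delta_i(x)\le\bar\delta$ throughout $\cB$, where $0\le\bar\delta<r$. Consider puts $(\kappa-A)^+$ on the basket $A=\sum_i\pi_iS_i$ with $\pi_i>0$, for $\kappa\in[\kappa_1,\kappa_2]$ and $0<\kappa_1<\kappa_2<A(x_0)$.

Put $K=-\kappa$, $I_0=[-2\kappa_2,-\kappa_1/2]$ and $f=F(-A)$. Here $F$ is smooth with $F'>0$, $F(y)=y$ for $y\ge-3\kappa_2$, and $F(y)-e^y$ is constant near $-\infty$. The payoffs are unchanged. Each derivative of $A$ is bounded by a multiple of $A$, so (AF) holds. In the money,
\[
\eta_K=r\kappa-\sum_i\delta_i(x)\pi_iS_i\ge(r-\bar\delta)\kappa,
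\]
which is (AC).

The function $f$ increases in the direction $-\Sigma^{-1}(1,\dots,1)^\top$. Moreover $(\kappa_1-A)^+\le\sum_i(\kappa_1/d-\pi_iS_i)^+$, with equality when all prices are small. A one-dimensional American put is exercised at once when the price is small, and hence so is the basket put. Thus (AL) holds when $D$ is large enough, and both rate theorems apply.

For instance, let $d=5$ and $\beta=3$. Up to logarithms, the squared error of the drift estimate is of order $M^{-6/11}$. The minimax integrated bias is of order $LM^{-10/11}$ for $L\le M^{2/11}$, and of order $M^{-8/11}$ for all larger $L$, including $L=\infty$.

\section{Conclusion}
For smooth payoffs with a positive cost of waiting, fast rates for lower estimates need no boundary assumption and survive the passage to continuous exercise. Under (AL) we have found the minimax order of the integrated bias jointly in $M$ and $L$, exactly for $d=1$ and up to a logarithmic factor otherwise. The results concern the number of paths; they do not address the cost of solving the fitted stopping problem. Unknown volatility, and payoffs such as the max call which have kinks away from the strike, are not covered.

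\section{Proofs}\label{SP}
\subsection{A coupling inequality}
In this subsection and the next we move the starting time $t$ to $0$. This shortens the horizon and does not affect the constants. For a stopping time $\tau$ of $W$ with values in $[0,T]\cup\{\infty\}$, put
\[
\bar\tau=\tau\wedge T,\qquad w(\tau)=1-\E e^{-r\tau},\qquad G(b,x,\tau)=\E[e^{-r\tau}f(X_\tau)]-f(x),
\]
where $X$ has drift $b$ and starts from $x$. Then $u_K=\sup_\tau\{G+Kw\}$ over the admissible $\tau$, and
\begin{equation}\label{wlow}
\E\bar\tau+\P(\tau=\infty)\le Cw(\tau).
\end{equation}
The proof of the next lemma uses correctors in the manner of \citet{Zv}, one for each frequency.

\begin{lem}\label{coup}
Let $b,\wt b$ satisfy (AX), and put $\varphi=\wt b-b$. Then
\[
|G(\wt b,\wt x,\tau)-G(b,x,\tau)|\le C\big(|\wt x-x|+[\varphi]_\infty\big)w(\tau)+C\sum_{j\ge1}\|\varphi_j\|_\infty\E[\bar\tau\wedge4^{-j}].
\]
\end{lem}
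\begin{proof}
Put $\eps_j=2^{-j}\|\varphi_j\|_\infty$. Let $\vartheta\in C_c^\infty(\R^d\setminus\{0\})$ be radial, with $\vartheta(2^{-j}\cdot)=1$ on the spectrum of $\varphi_j$ for $j\ge1$. For a positive definite matrix $A$, let $\Theta_j(A,\cdot)$ be the image of $\varphi_j$ under the Fourier multiplier $-2\vartheta(2^{-j}z)/(z^\top Az)$. Then $\frac12\operatorname{tr}(AD_y^2)\Theta_j(A,y)=\varphi_j(y)$. By scaling and Young's inequality,
\[
|\partial_A^m\partial_y^n\Theta_j|\le C2^{(n-2)j}\|\varphi_j\|_\infty,\qquad m,n\le2,
\]
locally uniformly in $A$. Hence $\Phi_j(y)=\Theta_j(a(y),y)$ satisfies
\begin{equation}\label{corr}
|\Phi_j|\le C4^{-j}\|\varphi_j\|_\infty,\qquad|\nabla\Phi_j|+|\cL\Phi_j-\varphi_j|\le C\eps_j .
\end{equation}
By It\^o's formula,
\[
\int_0^s\varphi_j(X_v)\,dv=\Phi_j(X_s)-\Phi_j(x)-\int_0^s(\nabla\Phi_j\,\sigma)(X_v)\,dW_v+O(\eps_js).
\]
We have $|\Phi_j(X_s)-\Phi_j(x)|\le C\eps_j|X_s-x|$. By Doob's inequality, the supremum of the left-hand side over $s\le\bar\tau$ therefore has $L^2$ norm at most $C\eps_j(\E\bar\tau)^{1/2}$. For $j=0$ this bound is trivial. Summing over $j$ gives
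\[
\E\sup_{s\le\bar\tau}\Big|\int_0^s\varphi(X_v)\,dv\Big|^2\le C[\varphi]_\infty^2\E\bar\tau .
\]
Let $\wt X$ start from $\wt x$, have drift $\wt b$ and be driven by the same $W$. The process $Y=\wt X-X-(\wt x-x)$ starts from zero and solves
\[
dY=\varphi(X)\,ds+(\wt b(\wt X)-\wt b(X))\,ds+(\sigma(\wt X)-\sigma(X))\,dW .
\]
Doob's and Gronwall's inequalities yield
\begin{equation}\label{Y}
\E\sup_{s\le\bar\tau}|Y_s|^2\le C\big(|\wt x-x|+[\varphi]_\infty\big)^2\E\bar\tau .
\end{equation}
Now
\[
G(b,x,\tau)=\E\int_0^{\bar\tau}e^{-rs}(\cL-r)f(X_s)\,ds-\E[e^{-rT}f(X_T);\tau=\infty],
\]
and both $f$ and $(\wt\cL-r)f$ are Lipschitz. So the difference in the lemma equals $\E\int_0^{\bar\tau}e^{-rs}(\varphi\cdot\nabla f)(X_s)\,ds$ up to an error of at most
\[
C\E\Big[\big(|\wt x-x|+\sup_{s\le\bar\tau}|Y_s|\big)\big(\bar\tau+\mathbf 1_{\{\tau=\infty\}}\big)\Big]\le C\big(|\wt x-x|+[\varphi]_\infty\big)w(\tau).
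\]
Here we used the Cauchy--Schwarz inequality, \eqref{Y} and \eqref{wlow}.

In the remaining integral, $\varphi_0$ contributes at most $C\eps_0\E\bar\tau$. For $j\ge1$ split the integral at $\bar\tau\wedge4^{-j}$. The first part is at most $C\|\varphi_j\|_\infty\E[\bar\tau\wedge4^{-j}]$. By \eqref{corr} and (AF),
\[
(\cL-r)(\Phi_j\cdot\nabla f)=\varphi_j\cdot\nabla f+O(\eps_j).
\]
It\^o's formula then bounds the second part by $C\|\varphi_j\|_\infty4^{-j}\P(\bar\tau>4^{-j})+C\eps_j\E\bar\tau$. Since $4^{-j}\P(\bar\tau>4^{-j})\le\E[\bar\tau\wedge4^{-j}]$, the lemma follows.
\end{proof}

Take $\wt b=b$, and let $\tau$ be optimal from $(t,y)$. For all $t\in[0,T]$, $x,y\in\R^d$ and $K,k\in\R$ we get
\begin{equation}\label{shift}
u_{K+k}(t,x)\ge u_K(t,y)+\big(k-C|x-y|\big)\,w_K(t,y).
\end{equation}
In particular $V_K$ is Lipschitz in $x$, uniformly in $t$, $K$ and $L$. Related probabilistic gradient bounds were used by \citet{DS} to prove that stopping boundaries are Lipschitz.

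\subsection{Proof of Proposition~\ref{surv}}
We omit the index $K$ and write $w=w(0,x)$. First,
\begin{equation}\label{mono}
u(s,x)\le u(0,x)+C\Delta,\qquad0\le s\le T.
\end{equation}
Indeed, by time homogeneity a rule started at $(s,x)$ can be copied from $(0,x)$ and then postponed to the next exercise date. The postponement costs at most $\Delta\|\eta\|_\infty$.

Since $\eta$ is Lipschitz and $f(x)\ge K$, we have $\eta\ge c_0/2$ on a ball of fixed radius $h_0$ around $x$. Let $h\le h_0$ and
\[
\theta=\bar\tau\wedge\inf\{s:|X_s-x|=h\}.
\]
Then
\begin{equation}\label{exit}
\P(\theta<\bar\tau)\le h^{-2}\E|X_\theta-x|^2\le Ch^{-2}\E\theta .
\end{equation}
The discounted price is a martingale up to $\bar\tau$, so
\begin{equation}\label{dyn}
c\E\theta\le\E\int_0^\theta e^{-rs}\eta(X_s)\,ds=\E[e^{-r\theta}u(\theta,X_\theta)]-u(0,x).
\end{equation}
We claim that
\begin{equation}\label{back}
u(\theta,X_\theta)\le u(0,x)+C\Delta\mathbf 1_{\{\theta<\bar\tau\}}+Ch\,w(\theta,X_\theta).
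\end{equation}
If $\theta<\bar\tau$, this follows from \eqref{shift} with $k=0$ and from \eqref{mono}. If $\theta=\tau$, the left-hand side is zero. If $\theta=T$ and $\tau=\infty$, the left-hand side equals $K-f(X_T)\le Ch$, while $w(T,X_T)=1$.

By the strong Markov property,
\[
\E[e^{-r\theta}w(\theta,X_\theta)]=\E[e^{-r\theta}-e^{-r\tau}]\le w.
\]
Insert \eqref{back} into \eqref{dyn}, and use $u(0,x)\ge0$ and \eqref{exit}. This gives
\[
c\E\theta\le C\Delta h^{-2}\E\theta+Chw .
\]
Hence there is a constant $A\ge1$ such that $\E\theta\le Chw$ whenever $h^2\ge A\Delta$. Using \eqref{exit} again,
\begin{equation}\label{hw}
\E[\bar\tau\wedge h^2]\le\E\theta+h^2\P(\theta<\bar\tau)\le Chw .
\end{equation}
For $h>h_0$ the bound $\E[\bar\tau\wedge h^2]\le Chw$ follows from \eqref{wlow}. It therefore holds whenever $h^2\ge A\Delta$, which settles the case $L=\infty$.

If $L<\infty$, the hypotheses imply $\bar\tau\ge\Delta$. Taking $h^2=A\Delta$ gives $w\ge c\sqrt\Delta$. Thus $\E[\bar\tau\wedge h^2]\le h^2\le C\sqrt L\,h^2w$ for every $h$. For $h^2<A\Delta$ the last expression is also at most $Chw$. \qed

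\subsection{Proof of Theorem~\ref{stab}}
Wavelengths below $\sqrt\Delta$ are handled by the following lemma.

\begin{lem}\label{high}
Let $\sigma\equiv\mathrm{Id}$ and $L<\infty$. Let $b,\wt b$ satisfy (AX), and put $\varphi=\wt b-b$. Then for every $K$
\[
\|\wt V_K-V_K\|_\infty\le C\sum_{j\ge0}4^{-j}\|\varphi_j\|_\infty .
\]
\end{lem}
\begin{proof}
Mollification does not increase $\|\varphi_j\|_\infty$, and by Lemma~\ref{coup} the prices depend continuously on the drift in the supremum norm. So we may assume $b,\wt b\in C_b^\infty$. We omit the index $K$. On $(t_l,t_{l+1})$ the function $V$ is smooth up to the left endpoint and solves $(\partial_s+\cL-r)V=0$. Its gradient is bounded, and by Duhamel's formula it converges in $L^1_{\rm loc}$ to $\nabla V(t_{l+1},\cdot)$ as $s\uparrow t_{l+1}$. Put
\[
\mu=\nabla(b\cdot\nabla V),\qquad\mu_l=\nabla V(t_l,\cdot)-\nabla V(t_l+,\cdot)\ \ (l<L),\qquad\mu_L=\nabla V(T,\cdot).
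\]
Let $B$ be a Brownian motion started from $(t,x)$. We first show that
\begin{equation}\label{TV}
\E\Big[\sum_{t_l>t}|\mu_l(B_{t_l})|+\int_t^T|\mu(s,B_s)|\,ds\Big]\le C .
\end{equation}
The process $Z_s=\nabla u(s,B_s)$ is bounded. Between dates it has martingale part $\int D^2u\,dB$ and drift $r\nabla u+\nabla\eta-\nabla(b\cdot\nabla u)$, which is bounded by $C(1+|D^2u|)$. At a date $t_l<T$ we have $u(t_l,\cdot)=u(t_l+,\cdot)^+$. So $Z$ can jump only from zero, and almost surely
\[
|Z_{t_l+}|=|Z_{t_l}|+|\mu_l(B_{t_l})|.
\]
Therefore $\E|Z_s|^2$ is bounded, has nonnegative jumps, and has derivative at least $\frac12\E|D^2u|^2-C$ between dates. This gives $\E\int_t^T|D^2u|^2ds\le C$. By Jensen's inequality, $\E|Z_s|$ decreases between dates by no more than the expected integral of the absolute drift. Its jumps thus sum to at most $C$, and \eqref{TV} follows.

Duhamel's formula gives, for $s>t$,
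\[
e^{-rs}\nabla V(s,B_s)=\E\Big[\sum_{t_l\ge s}e^{-rt_l}\mu_l(B_{t_l})+\int_s^Te^{-rv}\mu(v,B_v)\,dv\,\Big|\,B_s\Big].
\]
Define
\[
\Psi(t,x)=\E\int_t^Te^{-rs}(\varphi\cdot\nabla V)(s,B_s)\,ds,\qquad A_v=\E\Big[\int_t^v\varphi(B_s)\,ds\,\Big|\,B_v\Big].
\]
By Fubini's theorem,
\[
\Psi(t,x)=\E\Big[\sum_{t_l>t}e^{-rt_l}\mu_l(B_{t_l})\cdot A_{t_l}+\int_t^Te^{-rv}\mu(v,B_v)\cdot A_v\,dv\Big].
\]
Given $B_v$, the vector $B_s$ is Gaussian with covariance $\frac{(s-t)(v-s)}{v-t}\mathrm{Id}$. By \eqref{heat},
\[
|A_v|\le C\|\varphi_0\|_\infty+C\sum_{j\ge1}\|\varphi_j\|_\infty\int_t^ve^{-c4^j\min\{s-t,v-s\}}ds\le C\sum_{j\ge0}4^{-j}\|\varphi_j\|_\infty .
\]
By \eqref{TV}, $\|\Psi\|_\infty$ obeys the same bound.

Define $\wt\Psi$ like $\Psi$, with $B$ replaced by the diffusion $\wt X$ with drift $\wt b$. If $P_s$ is the heat semigroup, then
\[
\wt\Psi(t,\cdot)=\Psi(t,\cdot)+\int_t^TP_{s-t}\big(\operatorname{div}(\wt b\,\wt\Psi)-\wt\Psi\operatorname{div}\wt b\big)(s,\cdot)\,ds .
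\]
The integrand is bounded by $C(s-t)^{-1/2}\|\wt\Psi(s,\cdot)\|_\infty$. The singular Gronwall inequality gives $\|\wt\Psi\|_\infty\le C\|\Psi\|_\infty$.

Finally, the process
\[
e^{-rs}V(s,\wt X_s)-\int_t^se^{-rv}(\varphi\cdot\nabla V)(v,\wt X_v)\,dv
\]
is a martingale except for downward jumps immediately after visits to $\cE_K$. At any stopping time the integral has mean at most $2\|\wt\Psi\|_\infty$ in absolute value. An arbitrary rule gives $\wt V\le V+C\|\wt\Psi\|_\infty$. The first entrance time into $\cE_K$ gives $\wt V\ge V-C\|\wt\Psi\|_\infty$.
\end{proof}

\emph{Proof of (i).} Put $\varphi=\wt b-b$. Let $t\in\cT_L$ and $(t,x)\notin\cE_K$. If $f(x)<K$, then $(t,x)\notin\wt\cE_{K+k}$ because prices are nonnegative. Suppose that $f(x)\ge K$. Apply Lemma~\ref{coup} with $\tau=\tau_K$, and bound the sum there by Proposition~\ref{surv}. At $(t,x)$ this gives
\begin{equation}\label{main}
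\wt u_{K+k}\ge u_K+\big(k-C[\varphi]_\infty\big)w_K .
\end{equation}
Here (AC) was used for $b$ only.

If $\ell=L<\infty$, introduce $b'=b+\sum_{4^j\le L}\varphi_j$. This drift satisfies (AX) with $C\Lambda$ in place of $\Lambda$, and
\[
[b'-b]_\infty\le C[\varphi]_L,\qquad\sum_j4^{-j}\|(\wt b-b')_j\|_\infty\le CL^{-1/2}[\varphi]_L .
\]
Use \eqref{main} for the pair $b,b'$, Lemma~\ref{high} for the pair $b',\wt b$, and the bound $L^{-1/2}\le Cw_K$. We obtain \eqref{main} with $[\varphi]_L$ in place of $[\varphi]_\infty$.

In both cases $\wt u_{K+k}(t,x)\ge u_K(t,x)>0$ for $k\ge C[\varphi]_\ell$. This is the first inclusion, and the second follows by symmetry.

\emph{Proof of (ii).} Let $k=C[\varphi]_\ell$ with the constant from (i). Since $R_K$ is bounded, we may assume that $k$ is smaller than the distance from $I$ to the complement of $I_0$. Then $\cE_{K+k}\subset\wt\cE_K\subset\cE_{K-k}$. Both $\wt\tau_K$ and $\tau_K$ therefore lie between $\tau_{K-k}$ and $\tau_{K+k}$. Write
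\[
\mathcal J_K(\tau)=\E[e^{-r\tau}(f(X_\tau)-K)],\qquad v(K)=V_K(0,x_0).
\]
At time $\wt\tau_K$ it is optimal to stop for the strike $K-k$. Hence $\mathcal J_{K-k}(\wt\tau_K)\ge\mathcal J_{K-k}(\tau_{K+k})$, and so
\[
\mathcal J_K(\wt\tau_K)\ge v(K+k)+2kQ(K+k)-kQ(K-k).
\]
Also $v(K)=\mathcal J_{K+k}(\tau_K)+kQ(K)\le v(K+k)+kQ(K-k)$. Subtracting,
\[
R_K(\wt\tau_K)\le2k\big(Q(K-k)-Q(K+k)\big)\le4k^2\Gamma(K).
\]
The integral of the middle expression over $K\in\R$ is at most $4k^2$. \qed

\subsection{Proof of Theorem~\ref{upper}}
We may assume that $M$ is large. Let $b=b_0+g$, let $p_t$ be the density of $X_t$, and put $\rho=\int_{T/2}^Tp_t\,dt$ and $N=g\rho$. On any fixed compact set, $\rho$ is bounded below and bounded in $C^\beta$, uniformly over $\cB$ (Section~\ref{A2}).

The empirical coefficients in $\wh N$ and $\wh\rho$ are unbiased for those of $N$ and $\rho$. Let $e_j$ be $2^{jd/2}$ times the largest error of a retained coefficient at level $j$, where the estimates are zero for $j>J$. Then $e_j\le C2^{-j\beta}$ for $j>J$.

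Let $j\le J$. The time which a path spends in the support of $\xi_{jn}$ during $[T/2,T]$ is at most $T$ and has mean at most $C2^{-jd}$. Let $Y$ be $2^{jd/2}$ times either of the single path integrals in the estimator. The Burkholder--Davis--Gundy inequality gives
\[
\E|Y|^p\le C^p\,p!\,2^{jd(p-1)},\qquad p\ge2 .
\]
Bernstein's inequality and a union bound yield
\[
\P(e_j>z)\le C2^{jd}\exp\big(-cM2^{-jd}\min\{z,z^2\}\big).
\]
Since $2^{Jd}/M\le h_M^{2\beta}$, it follows that $\E e_j^2\le C(j+1)2^{jd}/M$. It also follows that there is an event $\Omega_M$ of probability at least $1-1/M$ on which $e_j^2\le C2^{jd}M^{-1}\log M$ for all $j\le J$. The complement of $\Omega_M$ contributes at most $C/M\le C\psi(M,\ell)$ to the bias.

On $\Omega_M$ and on the support of $\chi$, the errors $\wh N-N$ and $\wh\rho-\rho$ are $O(h_M^\beta\sqrt{\log M})$. Their gradients are $O(h_M^{\beta-1}\sqrt{\log M})$. The truncation of $\wh\rho$ is thus inactive there, and
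\[
\wh b-b=\chi\,\frac{(\wh N-N)-g(\wh\rho-\rho)}{\wh\rho}.
\]
This tends to zero in $C^1$. So $\wh b$ satisfies (AX) and (AC) with constants $2\Lambda$ and $c_0/2$. Moreover
\[
\wh b-b=\frac\chi\rho(\wh N-N)-\frac{\chi g}\rho(\wh\rho-\rho)+O(h_M^{2\beta}\log M)
\]
in the supremum norm, which dominates $[\,\cdot\,]_\ell$. Since $\beta>2$ and $\omega_\ell(h_M)\ge h_M^2$, the remainder is at most $C\omega_\ell(h_M)h_M^\beta$.

The functions $\chi/\rho$ and $\chi g/\rho$ are bounded in $C^\beta$. They are therefore bounded multipliers on $B^{-1}_{\infty,1}$ and on $B^{-2}_{\infty,1}$. The norm $[\,\cdot\,]_\ell$ is at most the norm of the first space, and for finite $\ell$ at most $\sqrt\ell$ times the norm of the second. By Section~\ref{A3}, level $j$ of the errors thus contributes at most $C\omega_\ell(2^{-j})e_j$. Hence
\[
\big(\E[\,[\wh b-b]_\ell^2;\Omega_M]\big)^{1/2}\le C\sum_{j\le J}\sqrt{j+1}\;\omega_\ell(2^{-j})\sqrt{\frac{2^{jd}}M}+C\omega_\ell(h_M)h_M^\beta .
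\]
By \eqref{psimax}, the last term and each of the numbers $\omega_\ell(2^{-j})(2^{jd}/M)^{1/2}$ are at most $C\psi(M,\ell)^{1/2}$. Unless $d\in\{2,4\}$, these numbers decay geometrically away from their maximum. For $d=1$ the maximum is at $j=0$. The square of the right-hand side is therefore at most $C\psi(M,\ell)\log^{m_d}M$. Theorem~\ref{stab}(ii) completes the proof. \qed

\subsection{Proof of Theorem~\ref{lower}}
The proof follows Assouad's scheme \citep[see][Ch.~2]{Ts}. We regard stopping times as functions of the path. The index $0$ refers to the drift $b_0$, and $T_1=5T/6$.

We first relate the bias to a distance between rules.

\begin{lem}\label{dist}
For any family of admissible stopping times $(\check\tau_K)$,
\[
\int_IR_K(\check\tau_K)\,dK\ge\frac14\Big(\int_I\E|e^{-r\check\tau_K}-e^{-r\tau_K}|\,dK\Big)^2 .
\]
\end{lem}
\begin{proof}
With $\mathcal J$ and $v$ as above, for $k\ge0$ we have
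\begin{align*}
v(K-k)+v(K+k)&\ge\mathcal J_{K-k}(\check\tau_K\wedge\tau_K)+\mathcal J_{K+k}(\check\tau_K\vee\tau_K)\\
&=2v(K)-R_K(\check\tau_K)+k\E|e^{-r\check\tau_K}-e^{-r\tau_K}|.
\end{align*}
The function $v$ is convex with slopes in $[-1,0]$. So $v(K-k)-2v(K)+v(K+k)$ is nonnegative and has integral at most $k^2$ over $\R$. Integrate over $I$ and optimize in $k$.
\end{proof}

The next two lemmas show that raising the strike by a multiple of $h\vee L^{-1/2}$ delays exercise by $h^2$, with probability bounded below.

\begin{lem}\label{time}
Let $t\le t'\le T_1$ be exercise dates, and let $(t,y)\notin\cE_K$. Then $(t',x)\notin\cE_{K+k}$ for $k\ge C(|x-y|+\sqrt{t'-t})$.
\end{lem}
\begin{proof}
By \eqref{shift} it suffices to take $x=y$. Let $\vartheta=\tau_K-t$ for the process started at $(t,y)$, and put $T'=T-t'$. Define a waiting time $\vartheta'$ as follows. If $\vartheta\le T'$, let $\vartheta'=\vartheta$. Otherwise exercise after time $T'$ if the option is then in the money, and let it lapse if not.

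This rule is admissible from $(t',y)$. We have $V_K(s,\cdot)-(f-K)^+\le C\sqrt{T-s}$, so the rule loses at most $C\sqrt{t'-t}\,\P(\vartheta>T')$ compared with $\vartheta$. Since $T'\ge T/6$, we also have $\P(\vartheta>T')\le Cw(\vartheta')$. Thus
\[
u_{K+k}(t',y)\ge u_K(t,y)+(k-C\sqrt{t'-t})\,w(\vartheta')>0.\qedhere
\]
\end{proof}

Shrinking $D_1$ if necessary, choose an open ball $D'$ which contains $x_0$ and $D_1$ and whose closure lies in $D$. By (AL), $\{t\}\times D_1\subset\cE^0_K$ for all $L$, all dates $t$ and all $K\le K_+$.

\begin{lem}\label{delay}
There are $h_1,p>0$ with the following property. For every $L$ and $0<h\le h_1$ there is $\lambda$ with
\[
h\le\lambda\le\min\{|I|/2,\ C(h\vee L^{-1/2})\}
\]
such that for all $K\in[K_-,K_+-\lambda]$, with $\tau=\tau^0_K$, the event
\[
F_K=\Big\{\tau\le\tfrac{2T}3,\ X_\tau\in D',\ \tau^0_{K+\lambda}>\tau+h^2,\ \sup_{s\le h^2}|X_{\tau+s}-X_\tau|\le h\Big\}
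\]
has $\P_0(F_K)\ge p$.
\end{lem}
\begin{proof}
It suffices to find $\lambda_0\le\min\{|I|/4,C(h\vee L^{-1/2})\}$ such that for $K\in[K_-,K_+-\lambda_0]$
\begin{equation}\label{over}
\P_0\big(\tau\le2T/3,\ X_\tau\in D',\ (\tau,X_\tau)\notin\cE^0_{K+\lambda_0}\big)\ge c .
\end{equation}
Indeed, after $\tau$ the path stays within distance $h$ for time $h^2$ with conditional probability at least $c$. For small $h_1$, Lemma~\ref{time} then gives the claim with $\lambda=\lambda_0+Ch$.

We have $\tau>0$ because $f(x_0)<K$. With a fixed probability $p_0>0$ the path stays in $D'$ until $2T/3$ and lies in $D_1$ throughout $[T/3,2T/3]$. This interval contains a date, so $\P_0(\tau\le2T/3,X_\tau\in D')\ge p_0$. If $L=\infty$, apply Lemma~\ref{time} at $(s,X_s)$ with $s\uparrow\tau$. This proves \eqref{over} with $\lambda_0=h$.

Let $L<\infty$, and try $\lambda_0=A\sqrt\Delta$. Fix a date $0<t_l\le2T/3$. On $\{\tau>t_{l-1}\}$, let $q(s)$ be the conditional probability of $(t_l,X_{t_l})\in\cE^0_{K+s}$ given the past up to $t_{l-1}$. By Lemma~\ref{time}, $q(\lambda_0)$ tends to zero uniformly as $A\to\infty$. By \eqref{shift}, the section of $\cE^0_K$ at $t_l$ contains the $c\lambda_0$-neighbourhood of the section of $\cE^0_{K+\lambda_0}$. The increment of $X$ is Gaussian with covariance $\Delta\,\mathrm{Id}$. So by Section~\ref{A4},
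\[
q(\lambda_0)\le e^{-cA^2}q(0)\qquad\text{if }q(0)\le1/2 .
\]
For a large constant $A$ we therefore have $q(\lambda_0)\le p_0\,q(0)/2$, whether or not $q(0)\le1/2$. Taking expectations and summing over $l$,
\[
\P_0\big(\tau\le2T/3,\ (\tau,X_\tau)\in\cE^0_{K+\lambda_0}\big)\le p_0/2 .
\]
This proves \eqref{over} when $A\sqrt\Delta\le|I|/4$.

For the finitely many remaining $L$ take $\lambda_0=|I|/4$. The segment from $x_0$ to the centre of $D_1$ contains a boundary point of the section of $\cE^0_{K+\lambda_0/2}$ at $t_1$. By \eqref{shift}, a ball of fixed radius around this point lies in $D'$ and in the section of $\cE^0_K\setminus\cE^0_{K+\lambda_0}$. With probability at least $c$ the point $X_{t_1}$ falls in this ball, and then $\tau=t_1\le T/2$.
\end{proof}

\paragraph{The hypotheses.}
Let $h$ be the minimum of $h_1$ and a maximizer in \eqref{psimax}. Put $\eps=\gamma(Mh^d)^{-1/2}$ with a small constant $\gamma$. For large $M$ we have $h\ge h_M$, and therefore
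\begin{equation}\label{eps}
\eps\le\gamma h_M^\beta\le\gamma h^\beta,\qquad\eps/h^2\le\gamma h_M^{\beta-2}\to0,\qquad\eps^2\omega_L(h)^2\ge c\,\psi(M,L).
\end{equation}
Partition $\R^d$ into cubes of side $h$. Let $U_1,\dots,U_{n_0}$ be those which meet $D'\cap\{f\ge K_-\}$, and let $z_n$ be their centres. Fix $\zeta\in C_c^\infty$ with $0\le\zeta\le1$ and $\zeta=1$ on the ball of radius $\sqrt d+1$ around the origin. Put $\zeta_n=\zeta((\cdot-z_n)/h)$. We take $h_1$ so small that $h_1^2\le T/6$ and that the supports of the $\zeta_n$ lie in $D$, at distance at least $c$ from $x_0$. Define
\[
b_\nu=b_0+\eps\sum_n\nu_n\zeta_n\,e,\qquad\nu\in\{0,1\}^{n_0}.
\]
The supports have bounded overlap, so $b_\nu\in\cB$ for small $\gamma$. We need four properties of these models.

(a) Suppose that $\nu$ and $\nu'$ differ in one coordinate. By Girsanov's theorem and the Gaussian upper bound, the Kullback--Leibler divergence between $\P_\nu^{\otimes M}$ and $\P_{\nu'}^{\otimes M}$ is at most $CM\eps^2h^d=C\gamma^2$. For small $\gamma$ their total variation distance is at most $1/2$.

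(b) For a single path, the event $\{d\P_\nu/d\P_0\notin[1/2,2]\}$ has probability at most $\alpha_M=Ce^{-c/\eps^2}$ under both measures. Hence for $0\le Y\le1$
\[
\tfrac12\E_0Y-\alpha_M\le\E_\nu Y\le2\E_0Y+\alpha_M .
\]
By \eqref{eps}, $\alpha_M$ decays faster than any power of $M$, uniformly in $L$.

(c) The components of $X$ orthogonal to $e$ do not depend on $\nu$. By comparison for the remaining scalar equation and by $\partial_ef>0$, the prices increase with $\nu$. Together with Theorem~\ref{stab}(i), this gives $k_0=C\eps$ such that
\[
\cE^0_{K+k_0}\subset\cE^{\nu'}_K\subset\cE^\nu_K\subset\cE^0_K,\qquad\nu\le\nu',\ K\in I_0 .
\]

(d) For $K\in I$ we have $\partial_eV^\nu_K\ge0$, and $\partial_eV^\nu_K\ge c$ on $[0,T_1]\times D$, wherever the derivative exists. To see this, move the starting point by $se$ with $s>0$. The whole path then moves in the direction $e$ by at least $se^{-\Lambda T}$. Keeping the stopping time fixed as a function of $W$, we get
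\[
\partial_eV^\nu_K(t,x)\ge c\E_{t,x}[\partial_ef(X_{\tau^\nu_K});\tau^\nu_K<\infty].
\]
Since $f>K_+$ on an open set, the European price is bounded below on $[0,T_1]\times D$. So, with probability at least $c$, exercise takes place in a fixed compact set. On that set $\partial_ef\ge c$.

\paragraph{Separation of the optimal rules.}
Take $\lambda$ from Lemma~\ref{delay}, and put $i_0=\lfloor|I|/\lambda\rfloor-1\ge c/\lambda$. For $K_0\in[K_-,K_-+\lambda]$ the strikes $K_i=K_0+i\lambda$, $0\le i\le i_0$, lie in $I$. For $0\le i<i_0$ put
\[
\varsigma_i=\tau^0_{K_i},\qquad Z_i=e^{-r\varsigma_i}-e^{-r\tau^0_{K_i+k_0}},\qquad A_{in}=\{\varsigma_i\le2T/3,\ X_{\varsigma_i}\in U_n\}.
\]
The integral of $Q^0(K)-Q^0(K+k_0)$ over $\R$ is at most $k_0$. By averaging we can therefore choose $K_0$ with
\begin{equation}\label{Z}
\sum_i\E_0Z_i\le k_0/\lambda .
\end{equation}
Define pseudo-distances between families of rules by
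\[
d_n(\tau,\tau')=\sum_i\int_{K_i}^{K_{i+1}}\E_0\big[|e^{-r\tau_K}-e^{-r\tau'_K}|;A_{in}\big]\,dK .
\]

\begin{lem}\label{sep}
For large $M$ there are numbers $s_n$ with $\sum_ns_n\ge c\,\eps\,\omega_L(h)$ such that $d_n(\tau^\nu,\tau^{\nu'})\ge s_n$ whenever $\nu$ and $\nu'$ differ exactly in coordinate $n$.
\end{lem}
\begin{proof}
Let $\nu_n=0$ and $\nu'_n=1$, and write $\tau_K=\tau_K^\nu$ and $\tau'_K=\tau_K^{\nu'}$. Fix $i$, and put
\begin{gather*}
\mathcal J_K(\tau)=\E_{\nu'}[e^{-r\tau}(f(X_\tau)-K);A_{in}],\qquad q(\tau)=\E_{\nu'}[e^{-r\tau};A_{in}],\\
\mathcal R(K)=\mathcal J_K(\tau'_K)-\mathcal J_K(\tau_K),\qquad
O(K,K')=\E_{\nu'}\Big[\int_{\tau_K\wedge T_1}^{\tau_{K'}\wedge T_1}\zeta_n(X_s)\,ds;A_{in}\Big].
\end{gather*}
Let $K_i\le K<K'\le K_{i+1}$. By (c), $\varsigma_i\le\tau_K\le\tau'_K$, and $A_{in}$ is known at time $\varsigma_i$. So $\tau'_K$ maximizes $\mathcal J_K$ among the rules which do not stop before $\varsigma_i$. In particular $\mathcal R\ge0$, and
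\[
\mathcal J_{K'}(\tau'_{K'})\le\mathcal J_K(\tau'_K)-(K'-K)\,q(\tau'_{K'}).
\]
Under $\P_{\nu'}$ and before $\tau_{K'}\wedge T$, the process $e^{-rs}V^\nu_{K'}(s,X_s)$ has drift $\eps e^{-rs}\zeta_n\partial_eV^\nu_{K'}$. At time $\tau_K\wedge T$ it dominates the discounted payoff of $\tau_K$ for the strike $K'$. At time $\tau_{K'}\wedge T$ it equals that of $\tau_{K'}$. By (d),
\[
\mathcal J_{K'}(\tau_{K'})\ge\mathcal J_K(\tau_K)-(K'-K)\,q(\tau_K)+c\eps\,O(K,K').
\]
Subtracting the last two inequalities,
\[
\mathcal R(K')-\mathcal R(K)\le(K'-K)\big(q(\tau_K)-q(\tau'_{K'})\big)-c\eps\,O(K,K').
\]
Sum this over a partition of $[K_i,K_{i+1}]$ and let the mesh tend to zero. The function $O$ is additive, and $q(\tau_K)$ and $q(\tau'_K)$ are monotone in $K$. We obtain
\begin{equation}\label{resp}
\int_{K_i}^{K_{i+1}}\big(q(\tau_K)-q(\tau'_K)\big)\,dK\ge c\eps\,O(K_i,K_{i+1})-\mathcal R(K_i).
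\end{equation}

By (c), $\cE^\nu_{K_i}\subset\cE^{\nu'}_{K_i-k_0}$, so $\mathcal J_{K_i-k_0}(\tau_{K_i})\ge\mathcal J_{K_i-k_0}(\tau'_{K_i})$. Both of these rules lie between $\varsigma_i$ and $\tau^0_{K_i+k_0}$. Hence
\[
\mathcal R(K_i)\le k_0\big(q(\tau_{K_i})-q(\tau'_{K_i})\big)\le C\eps\E_{\nu'}[Z_i;A_{in}].
\]
On $F_{K_i}\cap A_{in}$ we have $\zeta_n(X_s)=1$ for $s\in[\varsigma_i,\varsigma_i+h^2]$, and $\tau_{K_{i+1}}\wedge T_1\ge\varsigma_i+h^2$. Also $\tau_{K_i}\wedge T-\varsigma_i\le CZ_i$ on $A_{in}$. Thus
\[
O(K_i,K_{i+1})\ge h^2\P_{\nu'}(F_{K_i}\cap A_{in})-C\E_{\nu'}[Z_i;A_{in}].
\]
Insert these two bounds into \eqref{resp}, pass to $\P_0$ by (b), and sum over $i$. This gives $d_n(\tau^\nu,\tau^{\nu'})\ge s_n$ with
\[
s_n=\eps\sum_i\big(ch^2\P_0(F_{K_i}\cap A_{in})-C\E_0[Z_i;A_{in}]\big)-Ci_0\alpha_M .
\]
For fixed $i$ the events $A_{in}$ are disjoint and cover $F_{K_i}$. By Lemma~\ref{delay} and \eqref{Z},
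\[
\sum_ns_n\ge\frac\eps\lambda\,(ch^2-C\eps)-Cn_0i_0\alpha_M .
\]
The numbers $n_0$, $i_0$, $1/h$ and $1/\eps$ are bounded by powers of $M$. By \eqref{eps}, the right-hand side is therefore at least $c\eps h^2/\lambda$ for large $M$. Finally $h^2/\lambda\ge c\,\omega_L(h)$.
\end{proof}

\paragraph{End of the proof.}
Let $\check\tau$ be any family of rules depending on the data. For each $n$, pair the hypotheses which differ in coordinate $n$. The triangle inequality, (a) and Lemma~\ref{sep} give
\[
2^{-n_0}\sum_\nu\E_\nu^{\otimes M}\sum_nd_n(\check\tau,\tau^\nu)\ge\frac14\sum_ns_n\ge c\,\eps\,\omega_L(h).
\]
By the disjointness of the $A_{in}$ and by (b),
\[
\sum_nd_n(\check\tau,\tau^\nu)\le2\int_I\E_\nu|e^{-r\check\tau_K}-e^{-r\tau^\nu_K}|\,dK+C\alpha_M .
\]
Lemma~\ref{dist} and Jensen's inequality now show that the expected integrated bias, averaged over $\nu$, is at least $c\,\eps^2\omega_L(h)^2$. By \eqref{eps}, this is at least $c\,\psi(M,L)$. \qed

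\section{Appendix}
\subsection{Optimal stopping}
Under (AX) and (AF), $V_K$ is continuous in $x$, and jointly continuous if $L=\infty$. The rule $\tau_K$ is optimal. The process $e^{-rs}V_K(s,X_s)$ is a supermartingale, and a martingale up to $\tau_K\wedge T$ \citep[Ch.~I]{PS}. The function $V_K$ is a classical solution of $(\partial_t+\cL-r)V=0$ between dates if $L<\infty$, and on $\{t<T\}\setminus\cE_K$ if $L=\infty$ \citep[Ch.~III]{PS}. Since $\sigma$ is invertible, $X$ and $W$ have the same stopping times.

\subsection{Transition densities}\label{A2}
Under (AX) the density of $X_t$ has Gaussian upper and lower bounds for $0<t\le T$, with constants uniform in $b$ \citep{Ar}. If $b$ is bounded in $C^\beta$, the coefficients of the forward equation in nondivergence form are bounded in $C^{\beta-1}$. Interior Schauder estimates \citep[Ch.~3]{Fr} then bound $p_t$ in $C^\beta$ on compact sets, uniformly for $t\in[T/2,T]$.

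\subsection{Besov spaces}\label{A3}
The norm of $B^{-s}_{\infty,1}$ is $\sum_j2^{-js}\|\varphi_j\|_\infty$, where for $j\ge1$ the block $\varphi_j$ has its spectrum in an annulus of radius of order $2^j$. The heat semigroup satisfies
\begin{equation}\label{heat}
\|P_t\varphi_j\|_\infty\le Ce^{-c4^jt}\|\varphi_j\|_\infty,\qquad j\ge1
\end{equation}
\citep[Lemma~2.4]{BCD}. Multiplication by a function in $C^\beta$ is bounded on $B^{-s}_{\infty,1}$ for $0<s<\beta$ \citep[Section~2.8.2]{Tr}.

For the wavelets of Section~\ref{SE}, put $e_j=2^{jd/2}\sup_n|c_n|$. The function $\sum_nc_n\xi_{jn}$ is bounded by $Ce_j$, and its gradient by $C2^je_j$. Its norm in $B^{-s}_{\infty,1}$ is at most $C2^{-js}e_j$ for $s=1,2$. The coefficients of a function in $C^\beta$ satisfy $e_j\le C2^{-j\beta}$ \citep{Me}.

\subsection{Gaussian isoperimetry}\label{A4}
Let $\gamma_d$ be the standard Gaussian measure and $\mathcal N$ the normal distribution function. If $A$ contains the $z$-neighbourhood of $A'$, then $\mathcal N^{-1}(\gamma_d(A))\ge\mathcal N^{-1}(\gamma_d(A'))+z$ \citep{Bo}. For $y,z\ge0$ we have $\mathcal N(-y-z)\le e^{-z^2/2}\mathcal N(-y)$. Hence $\gamma_d(A')\le e^{-z^2/2}\gamma_d(A)$ whenever $\gamma_d(A)\le1/2$.

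\end{document}
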